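# Conditional Limits of Dictionary-Invariant Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse signal is identifiable from any full-spark $n\times m$ dictionary with $n\ge 2k$. It has been suggested that a suitable estimator, helped by uncorrelated coefficients, might also be computationally indifferent to the dictionary. We establish limits on this possibility for exact noiseless recovery. Assuming that cliques of every fixed size cannot be detected within one polynomial time bound, every polynomial-time estimator fails at some *constant* sparsity on full-spark dictionaries with $n\ge m^c$. Here $c>0$ depends on the exponent of the running time. The same construction rules out fixed-parameter approximation of the sparsest solution, or of the spark, within any function of $k$. Under the circuit version of the assumption, failure persists when the coefficients are independent random signs observed over $t\le c\log_2 k$ snapshots. A complementary algorithm shows that $\log k$ is the correct order when $\log m\le k\le m^{o(1)}$.

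## 1 Introduction

Consider the noiseless model

$$Y=\Phi X_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ is a known dictionary with $m>n$. The unknown $X_0\in\mathbb R^{m\times t}$ has $k$ nonzero rows, indexed by its support $\mathcal S$. The $t$ columns of $Y$ are called snapshots. We say that $\Phi$ has *full spark* if any $n$ of its columns are independent. Then $X_0$ is the unique sparsest solution of (1) whenever $2k\le n$ [10].

Standard guarantees for efficient recovery require much more than full spark. Wipf [25] asked how far an estimator can be made invariant to dictionary structure. The difficult case is $\Phi=\widetilde\Phi S$, where $\widetilde\Phi$ is well behaved and $S$ is arbitrary. He showed that a Type II Bayesian cost has no spurious minima on any full-spark dictionary if $k<n$ and the rows of $X_0$ are sufficiently uncorrelated. His experiments suggest robustness with very few snapshots.

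This leaves two questions.

1. Does recovery become tractable for every full-spark dictionary when $n$ is vastly larger than $k$?
2. If not, how many snapshots of independent coefficients compensate for arbitrary structure?

Under a standard hypothesis on clique detection, we answer the first question negatively. No requirement of the form $n\ge g(k)\,m^{o(1)}$ suffices, whatever the function $g$. Under the circuit form of the hypothesis, we answer the second for sign-valued coefficients. If $\log m\le k\le m^{o(1)}$, and one estimator must handle every polynomial relation between $n$ and $m$, then the transition occurs at $t$ of order $\log k$.

Section 2 reviews earlier work and states the hypotheses. Section 3 constructs the dictionaries, and Section 4 presents the results.

## 2 Existing Guarantees and Barriers

The coherence $\mu$ of a dictionary is the largest absolute cosine between two of its columns. Minimizing the $\ell_1$ norm succeeds whenever $k<(1+1/\mu)/2$ [10]. Random coefficients permit larger $k$, but the known analyses retain conditions on the dictionary [4, 11]. Subspace methods need only full spark and $k<n$, provided that $X_0$ has rank $k$, which requires $t\ge k$ [12]. Chandrasekaran, Meka and Stavropoulos [5] obtain efficient prediction for arbitrary dictionaries when the *support* is random. In this paper the support is arbitrary.

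Finding a sparsest solution is NP-hard [23]. Stronger results treat approximation [14], running time [16], coherence [7], and restricted condition numbers [20]. They do not provide a spark that exceeds the sparsity by an arbitrary function.

The closest results on such gaps come from parameterized complexity. The nearest codeword and minimum distance problems are hard to approximate within every constant factor [2, 3], with quantitative refinements in [18]. To our knowledge, hardness for an arbitrary factor $g(k)$ has not been published. We obtain a gap that is a positive power of the matrix size while $k$ stays constant.

**Hypothesis 1.** For every $a$ there is a $\kappa$ such that no bounded-error randomized algorithm decides, in time $O(N^a)$, whether an $N$-vertex graph has a $\kappa$-clique.

**Hypothesis 2.** The same holds for Boolean circuits of size $O(N^a)$.

These are forms of the conjecture $\mathrm{FPT}\ne\mathrm{W[1]}$. They follow from the randomized and non-uniform exponential time hypotheses, respectively, by the standard reduction to clique [6].

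## 3 Structured Dictionaries

We construct the factor $S$ in $\Phi=\widetilde\Phi S$. It encodes a clique through rows and columns of a low-degree polynomial, as in probabilistically checkable proofs [1]. See [19] for another use of coding in clique reductions. Such an encoding has many unwanted short linear relations. The main new step is to show that a very light random deletion of columns removes all of them.

Fix $\kappa\ge3$. A *system* consists of relations $E_{ij}\subseteq[N]^2$ for $1\le i<j\le\kappa$. A *solution* is a tuple $(u_1,\dots,u_\kappa)$ satisfying every relation. In this section and Section 4.1, the system has at most one solution.

**Constants.** Set $f=\binom\kappa2$ and $\delta=1/(128f)$. Let $D$ be the constant from Lemma 2 below with $r=2\kappa$, and set $J=\lceil32\kappa D/\delta\rceil$. Let $b$ be any multiple of $f$ that is sufficiently large in terms of $\kappa$. These numbers stay fixed as $N\to\infty$, and implied constants may depend on them.

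**Evaluation points.** Take a prime field $\mathbb F$ with $N^{1/\kappa}\le|\mathbb F|=O(N^{1/\kappa})$. Throughout the construction, "polynomial" means a polynomial over $\mathbb F$ of degree less than $\kappa$ in each variable. Identify $[N]$ with a set of univariate polynomials.

Choose distinct $\alpha_1,\dots,\alpha_b\in\mathbb F$ with the following property.

> **(G)** For any collection of at most $8J$ univariate polynomials, at most $8\kappa J$ of the $\alpha_g$ are points where two distinct members agree.

Independent uniform points work with probability $1-O(1/|\mathbb F|)$. Indeed, there are $|\mathbb F|^{8\kappa J}$ lists of $8J$ polynomials. Each has $O(1)$ agreement points, and these contain $8\kappa J+1$ of the $\alpha_g$ with probability $O(|\mathbb F|^{-8\kappa J-1})$.

**Cards.** There are $b$ *groups*. Each receives a *type* $\{i,j\}$, with $b/f$ groups of each type. A *card* in a group $g$ of type $\{i,j\}$ is a quadruple of univariate polynomials $(u_i,u_j,v,w)$ with $(u_i,u_j)\in E_{ij}$. It represents the claims

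$$M(i,\cdot)=u_i,\quad M(j,\cdot)=u_j,\quad M(\alpha_g,\cdot)=v,\quad M(\cdot,\alpha_g)=w$$

about a bivariate polynomial $M$. The number of cards is at most

$$Q=b|\mathbb F|^{4\kappa}=\Theta(N^4).$$

Let $g'\ne g$ have type $\{i',j'\}$. Cards in both groups make claims about the six positions

$$(i,\alpha_{g'}),\ (j,\alpha_{g'}),\ (\alpha_g,\alpha_{g'}),\ (i',\alpha_g),\ (j',\alpha_g),\ (\alpha_{g'},\alpha_g).$$

A card's *report* on the pair $\{g,g'\}$ lists its six claimed values, in an order common to the two groups. For the card above these values are

$$u_i(\alpha_{g'}),\ u_j(\alpha_{g'}),\ v(\alpha_{g'}),\ w(i'),\ w(j'),\ w(\alpha_{g'}).$$

All four polynomials are evaluated at $\alpha_{g'}$, so interpolation gives:

> **(I)** A card is determined by its group and its reports on any $\kappa$ pairs.

If a solution $u^*$ exists, let $M^*$ be the unique polynomial with $M^*(i,\cdot)=u_i^*$ for $1\le i\le\kappa$. Each group then has one *true* card, whose claims agree with $M^*$. All other cards are *false*. If there is no solution, every card is false.

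**The matrix.** Introduce a row for each pair of groups and each possible report, and one additional row numbered $0$. Each card defines a column. For a card in group $g$ and each $g'\ne g$, the row of its report on $\{g,g'\}$ contains $+1$ if $g<g'$ and $-1$ otherwise. Row $0$ contains $1$ if $g=1$. All other entries vanish. The columns of the $b$ true cards sum to the unit vector $\boldsymbol e_0$.

Retain each column independently with probability

$$\rho=2^{-\lceil(\log_2Q)/b\rceil}.$$

Pad to exactly $Q$ columns using columns with $b$ ones on private rows. The result is $S$. We may use a fixed set of $O(Q)$ rows. If a solution exists, all true cards survive with probability $\rho^b=\Omega(1/Q)$.

## 4 Analysis

All proofs appear in the Appendix.

### 4.1 Absence of Short Relations

Call a nonempty set $P$ of false cards *closed* if each member shares its report with another member on all but at most $\kappa-1$ of its $b-1$ pairs. The false cards in any linear relation form a closed set, if there are any.

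We associate a multigraph with $P$. For each pair $e=\{g,g'\}$, partition the cards of $P$ in these two groups by their report on $e$. Let $\sigma_e$ permute each class cyclically. Define

$$H(p,p')=\#\{e:\sigma_e(p)=p'\}+\#\{e:\sigma_e(p')=p\}.$$

This matrix is symmetric, with row sums $\Delta=2(b-1)$. Its entries are at most $2\kappa$, by (I) off the diagonal and by closedness on the diagonal. The *expansion* of a nonempty set $U$ is $H(U,P\setminus U)/(\Delta|U|)$.

**Lemma 1.** In the multigraph of any closed set, every nonempty set of at most $D\Delta$ vertices has expansion at least $\delta$.

The next statement concerns general multigraphs. The *$r$-closure* $\overline Z$ of a vertex set $Z$ is obtained by repeatedly adding vertices with at least $r$ edges into the current set. This is bootstrap percolation, studied on expanders in [9].

**Lemma 2.** For every integer $r\ge1$ and every $\delta\in(0,1)$ there are $D$ and $\Delta_0$ with the following property. Suppose a finite $\Delta$-regular multigraph has $\Delta\ge\Delta_0$, adjacency entries at most $r$, and expansion at least $\delta$ on all nonempty sets of size at most $D\Delta$. Then some nonempty $Z$ satisfies $|\overline Z|\ge4\Delta|Z|$.

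Together with (I), these lemmas show that every closed set contains many cards that can be reconstructed from a few. There are too few such configurations for any small one to be likely to survive the deletion. Set

$$\Lambda=\lfloor Q^{1/(8b\kappa)}\rfloor .$$

**Lemma 3.** For large $N$ there is an event of probability at least $1-4Q^{-2}$, depending only on which false cards are retained, on which the following holds over every field. Any $\boldsymbol x$ with $\|\boldsymbol x\|_0\le\Lambda$ and $S\boldsymbol x\in\operatorname{span}(\boldsymbol e_0)$ is supported on true cards. Moreover, any $\Lambda$ columns of $S$ are independent.

### 4.2 The $t=1$ Case (Arbitrary Coefficients)

Call $\Phi$ *$c$-admissible* if it has integer entries, full spark, and $m^c\le n<m$. An algorithm has *exponent $a$* if it runs in time $O(\ell^a)$ on inputs of bit length $\ell$.

**Theorem 1.** Assume Hypothesis 1. For every $a$ there is a constant $C$ such that, for arbitrarily large fixed $k$, the following holds with some $c>0$. No randomized algorithm of exponent $a$ recovers $\boldsymbol x_0$ from $(\Phi,\Phi\boldsymbol x_0)$ with probability at least $1/2$ for all large $m$, all $c$-admissible $\Phi$ of coherence at most $C/k$, and all $\boldsymbol x_0\in\{0,1\}^m$ with $k$ ones.

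These instances have polynomially many measurements for a constant number of nonzeros. Even so, no polynomial-time method can improve the classical guarantee $k\lesssim1/\mu$ on all of them by an unbounded factor. This applies in particular to every polynomial-time implementation of a Type II estimator.

**Corollary 1.** Assume Hypothesis 1. Fix the rationals or a finite field, and any functions $g$ and $h$ with $g(k)\ge k$. No bounded-error randomized algorithm running in time $h(k)\ell^{O(1)}$ distinguishes linear systems with a $k$-sparse solution from those with no $g(k)$-sparse solution. The same holds for distinguishing spark at most $k$ from spark greater than $g(k)$.

Over finite fields, these are the nearest codeword and minimum distance problems.

### 4.3 The $t\ge1$ Case (Independent Random Signs)

In the *random-sign model*, $\Phi$ and $\mathcal S$ are fixed first. The $kt$ nonzero entries of $X_0$ are then drawn independently and uniformly from $\{-1,+1\}$. Success probabilities refer to these signs and to the algorithm's own randomness.

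**Theorem 2.** Assume Hypothesis 2. For every $a$ there are $c>0$ and $k_0$ with the following property. Let $k=k(m)$ and $t=t(m)$ satisfy

$$k_0\le k\le m^{c/2},\qquad 1\le t\le c\log_2k .$$

In the random-sign model, no randomized algorithm of exponent $a$ recovers $X_0$ with probability at least $1/2$ for all large $m$, all $c$-admissible $\Phi$, and all supports of size $k$.

The dictionary contains many hard instances of constant sparsity. With few snapshots, one of them is likely to receive only positive signs.

The next result is included to show that the restriction on $t$ cannot be removed. Its constants and its dependence on $k$ are not optimized.

**Theorem 3.** There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. Let $d\ge1$ be an integer and set $z=2kd\log_2m$. Suppose $\Phi$ is an integer full-spark dictionary and

$$n\ge m^{1/d}z^{Cd},\qquad t\ge Cd\log_2z .$$

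For every support of size $k$ in the random-sign model, the algorithm recovers $X_0$ from $(\Phi,Y,k,d)$ with probability at least $0.8$.

Call a polynomial-time algorithm *dictionary-invariant* for $k(m)$ and $t(m)$ if, for every $c>0$ and all sufficiently large $m$, it succeeds with probability at least $1/2$ on every $c$-admissible dictionary and every support of size $k$. The algorithm is given $k$.

**Corollary 2.** Let $\log m\le k\le m^{o(1)}$. In the random-sign model, a dictionary-invariant algorithm exists if $t/\log k\to\infty$. Under Hypothesis 2, none exists if $t/\log k\to0$.

## 5 Conclusion

Under the stated hypotheses, neither a very large spark nor a few snapshots of independent signs makes exact sparse recovery tractable for all dictionaries. In the regime of Corollary 2, independent signs do eventually compensate for structure, at a number of snapshots of order $\log k$.

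The lower bounds have limits. The exponent $c$ is very small, so nearly square dictionaries are not covered. The results concern finding sparse coefficients and say nothing about prediction by dense estimators. Theorem 2 also relies on the coefficient distribution having atoms, and does not apply to Gaussian coefficients.

## Appendix

***Proof of Lemma 1***: Suppose that $0<|U|\le D\Delta\le2Db$ and that $U$ has expansion less than $\delta$.

*Step 1: few edges stay within a group.* Let $U_g$ be the part of $U$ in group $g$, and write $L=|U_g|$. Let $n_{g'}$ count the $p\in U_g$ for which $\sigma_{\{g,g'\}}(p)\in U_g\setminus\{p\}$. We claim that

$$\sum_{g'\ne g}n_{g'}\le\delta bL. \tag{2}$$

If $L<J^2$, property (I) bounds the sum by $\kappa L^2\le\kappa J^2L$, which suffices for large $b$.

Otherwise, sample $p_1,\dots,p_J,p_1',\dots,p_J'$ independently and uniformly from $U_g$. Fix $g'$. Each of the $J^2$ events

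$$\sigma_{\{g,g'\}}(p_i)=p_j'\ne p_i$$

has probability $\pi=n_{g'}/L^2\le1/L$. Since $\sigma_{\{g,g'\}}$ is injective, two distinct events occur together with probability at most $\pi/L$. By Bonferroni's inequality, their union has probability at least $J^2\pi/2$.

When this union occurs, two distinct polynomials among the $8J$ sampled ones agree at $\alpha_{g'}$. Summing over $g'$ and using (G) gives

$$\frac{J^2}{2L^2}\sum_{g'}n_{g'}\le8\kappa J .$$

Now (2) follows from $L\le2Db$ and $J\ge32\kappa D/\delta$.

*Step 2: most cards have many neighbors of every type.* For $p\in U_g$, call $g'$ *good for $p$* if $\sigma_{\{g,g'\}}(p)\in U_{g'}$. There are three ways for $(p,g')$ to fail to be good.

- The image leaves $U$. This accounts for at most $2\delta b|U|$ cases.
- The image is $p$. This accounts for at most $\kappa|U|\le\delta b|U|$ cases.
- The image is another member of $U_g$. By (2), this accounts for at most $\delta b|U|$ cases.

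The total is at most $b|U|/(32f)$.

Call $p$ *rich* if it has at least $b/(2f)$ good groups of every type. A card that is not rich accounts for at least $b/(2f)-1\ge b/(4f)$ failures. Hence at most $|U|/8$ cards are not rich. In particular a rich card exists, and therefore $|U|\ge b/2$.

*Step 3: few rich cards have an incorrect $w$.* Say that a card in group $g$ has *correct $w$* if a solution exists and $w=M^*(\cdot,\alpha_g)$.

Let $p\in U_g$ be rich with incorrect $w$. Choose a good group $g_\tau$ of each type $\tau$, and set $p_\tau=\sigma_{\{g,g_\tau\}}(p)$. This produces at least $(b/(2f))^f$ distinct tuples $(p_\tau)\in U^f$. Every polynomial claimed for row $i\in[\kappa]$ by a card in such a tuple satisfies

$$u_i(\alpha_g)=w(i). \tag{3}$$

If these claims agreed for each $i$, they would form the solution. Equation (3) and interpolation would then make $w$ correct. So each tuple contains two different claims $u_i\ne u_i'$.

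Conversely, fix a tuple containing two such claims. By (3), $\alpha_g$ must be a root of $u_i-u_i'$, which leaves fewer than $\kappa$ choices of $g$. Given $g$, injectivity of the permutations determines $p$. The number of rich cards with incorrect $w$ is therefore at most

$$\kappa\,(2f|U|/b)^f\le\kappa(4fD)^f\le b/16\le|U|/8$$

for large $b$.

*Step 4: contradiction.* Let $\mathcal B\subseteq U$ consist of the cards that are not rich or have incorrect $w$. Then $|\mathcal B|\le|U|/4$.

A card $p\in U\setminus\mathcal B$ is false, so one of its polynomials $u_i,u_j,v$ is incorrect. If a good group $g'$ leads to a card with correct $w$, all three polynomials take their correct values at $\alpha_{g'}$. This can happen for fewer than $\kappa$ groups. Thus at least $b/2-\kappa$ good groups lead from $p$ into $\mathcal B$.

Each card is the image $\sigma_e(p)$ for at most $b-1$ choices of $(e,p)$. Consequently

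$$\tfrac34|U|\,(b/2-\kappa)\le\tfrac14|U|\,b,$$

which is false for $b>6\kappa$. ∎

***Proof of Lemma 2***: Let $P$ be the vertex set and $H$ the adjacency matrix. Put $\Pi=H/\Delta$ and $W=(I+\Pi)/2$. Include each vertex in a random set $Z$ independently with probability $1/(16\Delta)$. Let $Z_1\subseteq\overline Z$ consist of the vertices with at least $r$ distinct neighbors in $Z$.

Every vertex has at least $\Delta/r$ distinct neighbors. By the Poisson limit for the binomial distribution, there is an $\eta=\eta(r)>0$ such that every vertex belongs to $Z_1$ with probability at least $\eta$ once $\Delta$ is large. Set $D=4/\eta^2$, and choose $T$ with $r(1-\delta^2/8)^T\le\eta^2$.

We first show that, for every vertex $v$,

$$\|\Pi W^T\boldsymbol e_v\|_2^2\le\eta^2/\Delta. \tag{4}$$

Here $W^T$ denotes the $T$-th power. The argument is the usual spectral-profile estimate [15]. Write

$$\mathcal E(\varphi)=\langle\varphi,(I-\Pi)\varphi\rangle=\tfrac12\sum_{u,w}\Pi(u,w)(\varphi_u-\varphi_w)^2 .$$

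For a probability vector $\varphi$, let $\psi=(\varphi-1/(D\Delta))_+$. Its support has size at most $D\Delta$, and

$$\mathcal E(\psi)\le\mathcal E(\varphi),\qquad\|\psi\|_2^2\ge\|\varphi\|_2^2-2/(D\Delta).$$

Integrate the expansion bound over the level sets of $\psi^2$ and apply Cauchy–Schwarz:

$$\delta\|\psi\|_2^2\le\tfrac12\sum_{u,w}\Pi(u,w)|\psi_u^2-\psi_w^2|\le\sqrt{2\mathcal E(\psi)}\,\|\psi\|_2 .$$

Since $0\preceq W\preceq I$, it follows that whenever $\|\varphi\|_2^2\ge4/(D\Delta)=\eta^2/\Delta$,

$$\|W\varphi\|_2^2\le\|\varphi\|_2^2-\tfrac12\mathcal E(\varphi)\le(1-\delta^2/8)\|\varphi\|_2^2 .$$

The matrix $W$ never increases the norm and commutes with $\Pi$. Starting from $\|\Pi\boldsymbol e_v\|_2^2\le r/\Delta$ proves (4).

Next set $F_v=W^T(v,Z_1)$, so that $\mathbb EF_v\ge\eta$. Changing whether $u$ belongs to $Z$ affects membership in $Z_1$ only for neighbors of $u$. It therefore changes $F_v$ by at most $\Delta(\Pi W^T\boldsymbol e_v)_u$. The Efron–Stein inequality and (4) give

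$$\operatorname{Var}F_v\le\frac{\Delta^2}{16\Delta}\|\Pi W^T\boldsymbol e_v\|_2^2\le\frac{\eta^2}{16}.$$

By Chebyshev's inequality, $F_v\ge\eta/2$ with probability at least $3/4$.

Suppose the lemma fails. Then $\mathbb E|\overline Z|\le4\Delta\,\mathbb E|Z|=|P|/4$. For a uniform vertex $v$, the events $v\notin\overline Z$ and $F_v\ge\eta/2$ hold together with probability at least $1/2$. Thus a $T$-step walk governed by $W$, from a uniform vertex, starts outside $\overline Z$ and ends inside it with probability at least $\eta/4$.

However, each vertex outside $\overline Z$ has fewer than $r$ edges into $\overline Z$. The same probability is therefore at most $Tr/\Delta$. This is a contradiction for $\Delta>4Tr/\eta$. ∎

***Proof of Lemma 3***: Call a nonempty set of $\ell$ false cards *compressible* if it can be listed as follows. The list begins with at most $\ell/(4b)$ arbitrary cards. Each later card shares its reports on $\kappa$ different pairs with earlier cards. Necessarily $\ell\ge4b$.

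There are at most $2Q^{\ell/(4b)}$ choices for the initial segment. By (I), a later card is specified by its group, the $\kappa$ pairs, and $\kappa$ earlier positions. If $\ell\le\Lambda$ and $N$ is large, this leaves at most

$$b^{\kappa+1}\Lambda^\kappa\le Q^{1/(4b)}$$

choices per card. Hence there are at most $2Q^{\ell/(2b)}$ compressible sets of size $\ell$. Each survives with probability at most $Q^{-\ell/b}$. The probability that any compressible set of size at most $\Lambda$ survives is at most

$$\sum_{\ell\ge4b}2Q^{-\ell/(2b)}\le4Q^{-2}.$$

Assume that none survives.

Let $\boldsymbol x$ be as in the lemma. Its support contains no padding column, since those have private rows. Suppose the set $P$ of false cards in its support is nonempty. Every report of a card in $P$ must also be made by another card in the support, because the corresponding row of $S\boldsymbol x$ vanishes. The two true cards on a pair, if they exist, make the same report. By (I), a false card makes this true report on at most $\kappa-1$ pairs. Therefore $P$ is closed.

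Apply Lemmas 1 and 2 with $r=2\kappa$. They give a nonempty $Z\subseteq P$ with $|\overline Z|\ge4\Delta|Z|\ge4b|Z|$. Each pair contributes two edges at a card. So every card added during the closure shares reports with earlier cards on at least $\kappa$ pairs. Thus $\overline Z$ is a surviving compressible set of size at most $\Lambda$, a contradiction.

Finally, suppose $S\boldsymbol x=0$ with $\boldsymbol x$ supported on true cards. Give discarded true cards coefficient zero. The report rows force all $b$ coefficients to be equal, and row $0$ forces them to vanish. ∎

***Proof of Theorem 1 and Corollary 1***: Given a graph, take every $E_{ij}$ to be its adjacency relation. The solutions are its ordered $\kappa$-cliques.

We first isolate a solution, in the manner of [24]. For $i=1,\dots,\kappa$, choose $s_i$ uniformly from $\{0,\dots,\lceil\log_2(2N)\rceil\}$. Allow each value of $u_i$ independently with probability $2^{-s_i}$. Suppose the remaining solutions take $V\ge1$ values at coordinate $i$. If $2V\le2^{s_i}<4V$, exactly one of these values survives with probability at least $1/8$. A graph with a clique therefore yields a uniquely solvable system with probability $\Omega((\log N)^{-\kappa})$.

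Call $S$ *valid* if the system has a unique solution, all true cards survive, and the event of Lemma 3 holds. For a graph with a clique,

$$\Pr[S\text{ is valid}]=\Omega\big(Q^{-1}(\log N)^{-\kappa}\big). \tag{5}$$

For valid $S$, the indicator $\boldsymbol x_0$ of the true cards is the unique $b$-sparse solution of $S\boldsymbol x=\boldsymbol e_0$. It reveals the clique.

Set $m=Q$, $n=\Lambda$ and $k=b$. Let $\Phi=\widetilde\Phi S$, where $\widetilde\Phi$ has $n$ rows and independent uniform entries in $\{-B,\dots,B\}$, with $B=nm^{n+1}$. For valid $S$, each $n\times n$ minor of $\Phi$ is a nonzero polynomial of degree $n$ in these entries. By the Schwartz–Zippel lemma and a union bound, $\Phi$ has full spark with probability $1-o(1)$. It is then $c$-admissible for $c=1/(9b\kappa)$.

Columns of $S$ have squared norm $b-1$ or $b$. By (I), distinct columns have inner product at most $\kappa$ in absolute value. Let $\varsigma^2\ge B^2/3$ be the variance of an entry of $\widetilde\Phi$. Each entry of $\Phi^\top\Phi/(n\varsigma^2)$ is an average of $n$ independent variables bounded by $3b^2$. By Hoeffding's inequality, all these entries are within $1/2$ of those of $S^\top S$ with probability $1-o(1)$. The coherence is then at most

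$$\frac{\kappa+1/2}{b-3/2}\le\frac{2\kappa}{b}.$$

The observation $\Phi\boldsymbol x_0=\widetilde\Phi\boldsymbol e_0$ can be computed without knowing the clique. Run the supposed recovery algorithm on it and check whether the output describes a clique. By (5), repeating the entire procedure $Q^{3/2}$ times decides the clique problem with bounded error.

Each recovery input has length $O(Q^2)$, and $Q=O(N^4)$. The total time is thus $O(N^{a'})$, where $a'$ depends on $a$ but not on $\kappa$ or $b$. Choose $\kappa$ for $a'$ from Hypothesis 1. This proves Theorem 1 with $C=2\kappa$.

For Corollary 1, choose the evaluation points once and generate $Q^{3/2}$ independent matrices $S$. If the graph has a clique, then with high probability one system $S\boldsymbol x=\boldsymbol e_0$ has a $b$-sparse solution. If it has none, Lemma 3 and a union bound show that with high probability none has a $\Lambda$-sparse solution. For large $N$ we have $\Lambda>g(b)$. The supposed distinguisher, with its error reduced by repetition, would contradict Hypothesis 1 as above. Deleting row $0$ gives the same argument for the spark. ∎

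***Proof of Theorem 2***: Suppose such an algorithm exists. We convert it into circuits that solve every valid $S$, with a size exponent that depends only on $a$. The use of solved instances as advice adapts the tournament argument of Ko [17].

For given $\kappa$ and $b$, set $c=1/(18b\kappa)$, $m=Q^2$ and $n=\Lambda$. Let $\mathcal I$ be the set of valid matrices arising from $N$-vertex graphs. Then $\log|\mathcal I|=O(Q\log Q)$. Write $s=\lfloor k/b\rfloor$ and $\pi=2^{-tb}$. Since $\pi\ge k^{-cb}\ge k^{-1/2}$, we may choose $k_0$ so that $s\pi\ge64$.

Fix any distribution on $\mathcal I$ and draw $S_1,\dots,S_s$ independently from it. Form

$$\Phi=\widetilde\Phi\operatorname{diag}(S_1,\dots,S_s,I),$$

where the identity block brings the number of columns to $m$, and $\widetilde\Phi$ is random as before. Any $n$ columns of the block-diagonal matrix are independent. Hence $\Phi$ is $c$-admissible with probability $1-o(1)$.

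Let $\mathcal S$ consist of the true columns in every block, together with $k-sb$ identity columns. Draw the signs. The algorithm succeeds with overall probability at least $3/8$ for large $N$.

Let $\mathcal A_j$ be the event that all $tb$ signs in block $j$ are positive. The number $V$ of these events that occur is binomial with mean $s\pi$. Therefore

$$\frac1s\sum_{j=1}^s\Pr[\text{success}\mid\mathcal A_j]
=\mathbb E\Big[\mathbf 1_{\text{success}}\frac V{s\pi}\Big]
\ge\frac38-\frac1{\sqrt{s\pi}}\ge\frac14. \tag{6}$$

On $\mathcal A_j$, block $j$ contributes its vector $\boldsymbol e_0$ to every snapshot before multiplication by $\widetilde\Phi$. So $Y$ can be formed without knowing the solution of $S_j$.

The other matrices and their solutions, the other signs, $\widetilde\Phi$, and the algorithm's coins are all independent of $S_j$. By (6), we can fix these objects and the index $j$ to obtain a deterministic circuit that solves at least a quarter of the given distribution. Its size is polynomial in $Q$, with exponent depending only on $a$.

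Apply this repeatedly to the uniform distribution on the members of $\mathcal I$ not yet solved. After $O(\log|\mathcal I|)$ steps, every member is solved by some circuit. Solutions can be checked, so the circuits combine into one that solves all of $\mathcal I$.

By (5), this gives a randomized circuit for $\kappa$-clique. Reduce its error below $2^{-N^2}$ by repetition and fix its coins. The resulting circuit has size $O(N^{a'})$, with $a'$ depending only on $a$. Taking $\kappa$ for this $a'$ from Hypothesis 2 gives the contradiction. ∎

***Proof of Theorem 3***: The algorithm maintains a weighted form of the joint row and column normalization in [13, 25]. It also uses multiplicative weights [21] and a variant of the exponential mechanism [22]. The analysis charges a coefficient only for selections correlated with its column, in the spirit of [8].

Combine the snapshots into

$$\boldsymbol y=\sum_{\tau=1}^t2^{-\tau}Y_{\cdot\tau}=\sum_{i\in\mathcal S}\xi_i\boldsymbol\phi_i .$$

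The $\xi_i$ are independent and uniform on a grid of $2^t$ nonzero points in $(-1,1)$, with spacing $2^{1-t}$. In particular $\boldsymbol y\ne0$.

Let $T=kd+1$, and let $q$ be the least even integer with $2^q\ge20mT$. Set

$$G=\lceil(2m)^{1/d}\rceil,\qquad K=110k(Tq)^d,\qquad\theta=\frac1{4qKT}.$$

For large enough $C$, the hypotheses give

$$2^t\ge K,\qquad1+2TG/\theta^2<n/2. \tag{7}$$

Suppose the entries of $\Phi$ are bounded in absolute value by $2^L$. Set $\Omega_0=(n2^L)^{2n}$ and $\Omega_1=32mk^2K^2\Omega_0$.

*The algorithm.* Maintain weights $p_j$, initially $1/m$, and variances $\gamma_j$, initially $1/(m\|\boldsymbol\phi_j\|_2^2)$. Write

$$\Sigma=I+\sum_j\gamma_j\boldsymbol\phi_j\boldsymbol\phi_j^\top,\quad c_j=\|\Sigma^{-1/2}\boldsymbol\phi_j\|_2,\quad\boldsymbol u_j=\Sigma^{-1/2}\boldsymbol\phi_j/c_j,\quad\ell_j=\gamma_jc_j^2<1 .$$

A column is *free* if $\gamma_j<\Omega_1$. Repeat the following $T$ times.

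1. While a free $j$ has $\ell_j<p_j/2$, double $\gamma_j$ for the least such $j$.
2. Compute $a_j=\boldsymbol u_j^\top\Sigma^{-1/2}\boldsymbol y$ and $A=\|\boldsymbol a\|_q$. Select $j_*$ with probability $a_{j_*}^q/A^q$.
3. *Promote* each free $j$ with $|\boldsymbol u_j^\top\boldsymbol u_{j_*}|\ge\theta$ by multiplying $p_j$ by $G$.

Finally, solve (1) using only the columns with $\gamma_j\ge\Omega_0$.

Variances only increase, so the number of doublings is polynomial. All comparisons and selection probabilities can be computed with rational numbers of polynomial length. Sampling can be done with negligible error.

*The selected columns are independent.* Doubling $\gamma_j$ at most doubles $\ell_j$ and does not increase any other $\ell_i$. Hence $\ell_j\le p_j$ throughout. After step 1, every free column has $p_j\le2\ell_j<2$, and so has been promoted fewer than $d$ times. Moreover,

$$\sum_{j\text{ free}}p_j\boldsymbol u_j\boldsymbol u_j^\top\preceq2\sum_j\ell_j\boldsymbol u_j\boldsymbol u_j^\top=2(I-\Sigma^{-1})\preceq2I .$$

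A round therefore increases $\sum_jp_j$ by at most $2G/\theta^2$. By (7), $\operatorname{Tr}(I-\Sigma^{-1})=\sum_j\ell_j<n/2$ throughout.

Every $n\times n$ submatrix of $\Phi$ has a nonzero integer determinant, so its least singular value is at least $(n2^L)^{-n}$. If $n$ variances reached $\Omega_0$, we would have $\Sigma\succeq2I$, contradicting the trace bound. Thus fewer than $n$ columns are used in the final solve. It remains to show that they include $\mathcal S$.

*Cancellation is unlikely.* Fix $i\in\mathcal S$ and condition on the other coefficients. A history of selections determines $\Sigma$ after the next step 1, regardless of $\xi=\xi_i$. At that history,

$$a_j(\xi)=a_j(0)+\xi c_i\,\boldsymbol u_j^\top\boldsymbol u_i .$$

Call $\xi$ *safe* if $A(\xi)\ge c_i/K$. Since $A\ge|a_i|$, the unsafe values lie in an interval of length $2/K$. By (7), this interval has probability at most $2/K$.

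Give each selection $j$ a weight equal to its largest probability over safe grid values, or zero if there are none. We need two bounds on these weights.

First, the vectors $(a_j(\xi)^{q/2})_j$ lie in a fixed subspace of dimension at most $q/2+1$. The probability of $j$ is at most the $j$-th diagonal entry of the orthogonal projector onto this subspace. So all the weights sum to at most $q$.

Second, let $\xi_*$ minimize $A$ over the safe values. If $|\boldsymbol u_j^\top\boldsymbol u_i|<\theta$, then the weight of $j$ is at most $(|a_j(\xi_*)|+2c_i\theta)^q/A(\xi_*)^q$. By Minkowski's inequality and $m^{1/q}\le2$, these weights sum to at most

$$(1+4\theta K)^q\le e^{1/T}.$$

A history at which $i$ is free contains fewer than $d$ promotions of $i$. There are at most $T^d$ choices for its length and the times of these promotions. The products of weights along all such histories therefore sum to at most $e(Tq)^d$.

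The probability that $\xi$ first becomes unsafe at a given history is at most $2/K$ times that history's product of weights. Sum over histories and over $i\in\mathcal S$. With probability at least $19/20$,

$$c_i\le KA\quad\text{in every round, for every free }i\in\mathcal S. \tag{8}$$

In addition, $|a_{j_*}|>A/2$ in every round, except with probability at most $Tm2^{-q}\le1/20$.

*Recovery.* Assume both events hold. Columns in $\mathcal S$ receive at most $kd<T$ promotions, so some round promotes none of them. A column that is not free has $c_i<\Omega_1^{-1/2}$. In this round, (8) gives

$$A/2<|a_{j_*}|\le k\Omega_1^{-1/2}+kKA\theta\le k\Omega_1^{-1/2}+A/4 .$$

Each free $i\in\mathcal S$ thus has $c_i\le4kK\Omega_1^{-1/2}$. Since $\ell_i\ge1/(2m)$, it follows that $\gamma_i=\ell_i/c_i^2\ge\Omega_0$. Columns that are not free also satisfy this bound. Variances never decrease, so the final solve includes $\mathcal S$ and returns $X_0$. ∎

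***Proof of Corollary 2***: Suppose $t/\log k\to\infty$. Run the algorithm of Theorem 3 with the least $d\le\log_2m$ satisfying its two conditions, if one exists. For fixed $c>0$, the constant $d=\lceil2/c\rceil$ satisfies them for all large $m$. Indeed, $z=m^{o(1)}$ and $\log z=O(\log k)$ for this $d$.

Suppose instead that $t/\log k\to0$. For any exponent $a$, the conditions of Theorem 2 hold for all large $m$. Hence no algorithm of that exponent is dictionary-invariant. ∎
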